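\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\FIC}{\mathrm{FIC}}
\newcommand{\Ack}{\textsc{Ack}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\down}{{\downarrow}}
\newcommand{\si}{\mathsf{i}}
\newcommand{\sco}{\mathsf{c}}

\begin{document}

\title{The Fixed Initial Credit Problem for Hierarchical Energy Games with
$k\ge2$ Players and Width $d$ is $\F_{\Omega_{k,d}}$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider energy games in which a team of $k\ge2$ partially informed players
faces a fully informed opponent. The team is hierarchical: each player sees at
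least as much as the next one. The width of a game is the largest number of
states in an observation of the best-informed player. For all fixed $k\ge2$ and
$d\ge1$, we prove that the fixed initial credit problem for width at most $d$ is
complete for the fast-growing class $\F_{\Omega_{k,d}}$, where $\Omega_{k,d}$ is
a tower of $k-1$ $\omega$'s with $d$ on top. For two players, it is thus
\Ack-complete in width one, $\F_{\omega^2}$-complete in width two, and
$\F_{\omega^d}$-complete in width $d$. Hardness holds with initial credit zero
and weights in $\{-1,0,1\}$.
\end{abstract}

\section{Introduction}
An energy game describes a controller which must never exhaust a resource. In
each round the controller picks an action, and its opponent, Adam, picks a
transition of a finite weighted automaton that carries this action. The weight
is added to the amount of the resource. The \emph{fixed initial credit problem}
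asks whether a given starting amount allows the controller to go on forever.

Under partial observation the controller knows neither the state nor the amount
that is left. Degorre, Doyen, Gentilini, Raskin and Toru\'nczyk~\cite{ddgrt10}
proved that the problem is decidable nonetheless, although the existence of some
sufficient credit is not. P\'erez~\cite{perez17} then showed that it is
\Ack-complete. It is natural to ask how far his Ackermannian upper bound extends
when the controller is distributed over several components which draw on the
same resource.

Without a restriction on what the components see, even qualitative objectives
lead to undecidability~\cite{pr79,pr90}. The classical restriction is
\emph{hierarchical observation}, where the components are linearly ordered by
their information. It makes synthesis decidable for $\omega$-regular
objectives~\cite{pr79,pr90,kv01,bmb18}. These results do not cover the energy
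objective, which is not $\omega$-regular.

The answer will be phrased with the fast-growing classes $\F_\alpha$ of
Schmitz~\cite{schmitz16}, among which $\F_\omega=\Ack$. Lossy counter machines
with $d$ counters yield complete problems for the finite levels
$d>3$~\cite{schmitz19}, and priority channel systems do so for
$\varepsilon_0$~\cite{hss14}. Balasubramanian and Schmidt~\cite{bs26} recently
obtained complete problems for all the pure towers
$\omega,\omega^\omega,\omega^{\omega^\omega},\dots$ Less is known about the
levels between two towers. Between the first two there are, for instance,
parametric lower bounds for embedding problems~\cite{ks13} and length bounds for
sequences of finite sets of vectors~\cite{bal20}.

\paragraph*{Contributions}
We determine the exact complexity of the problem in terms of two parameters: the
number $k\ge2$ of players, and the \emph{width} $d$, which bounds the size of the
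observations of the best-informed player. The observations of the other players
may have any size. The problem is $\F_\alpha$-complete for the following
ordinals $\alpha$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}), and each
further player adds one $\omega$ at the bottom of the tower.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
 & \text{width }1 & \text{width }2 & \text{width }d & \text{unbounded width}\\\hline
k=2 & \omega & \omega^2 & \omega^d & \omega^\omega\\
k=3 & \omega^\omega & \omega^{\omega^2} & \omega^{\omega^d} & \omega^{\omega^\omega}
\end{array}
\]
So the upper bound of~\cite{perez17} survives the addition of a fully informed
partner, and fails as soon as the partner's observations may contain two states.
In the limit, with $k$ part of the input, we obtain
$\F_{\varepsilon_0}$-completeness. For the levels with $2\le d<\omega$ we know
of no earlier complete problems other than the resource-bounded halting problems
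that come with the definition of the classes.

The upper bound rests on an ordinal ranking of nested beliefs which is exact in
the topmost exponent. For the lower bound we keep the plan of~\cite{perez17}:
first pump the energy, then simulate a Minsky machine. The pumping is done
differently. A blind player writes down ordinals, and the team has to convince
Adam that each is smaller than the previous one. The main step is a protocol for
this comparison in which the best-informed player is unsure between only $d$
states.

\section{Preliminaries}
\paragraph*{Games}
A \emph{hierarchical game} for players $1,\dots,k$ is a tuple
$G=(Q,q_0,(\Sigma_j)_{j\le k},\Delta,w,(\Obs_j)_{j\le k})$. Here $Q$ is a finite
set of states containing $q_0$, and $\Sigma_j$ is the finite non-empty set of
actions of player~$j$. With $\Sigma=\Sigma_1\times\dots\times\Sigma_k$, the
relation $\Delta\subseteq Q\times\Sigma\times Q$ is total and
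$w:\Delta\to\mathbb Z$ gives the weights. Each $\Obs_j$ is a partition of $Q$
into \emph{observations}, and $\Obs_j$ refines $\Obs_{j+1}$. We write
$\obs_j(q)$ for the class of $q$ in $\Obs_j$, and $w_{\max}$ for the largest
absolute value of a weight. Player $j$ is \emph{blind} if $\Obs_j=\{Q\}$. The
\emph{width} of $G$ is $\max\{|o| : o\in\Obs_1\}$.

\paragraph*{Plays and objectives}
A \emph{play} is a sequence $q_0\sigma_0q_1\sigma_1\dots$ with
$(q_i,\sigma_i,q_{i+1})\in\Delta$ for all $i$. Given an initial credit
$c_0\in\N$, its \emph{energy} at time $t$ is
$c_0+\sum_{i<t}w(q_i,\sigma_i,q_{i+1})$. The team wins the play if the energy is
never negative.

\paragraph*{Strategies}
A \emph{strategy} for player $j$ is a function $\lambda_j:\Obs_j^*\to\Sigma_j$,
and a \emph{profile} consists of one strategy per player. A play is
\emph{consistent} with a profile if the $j$-th component of $\sigma_i$ is
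$\lambda_j(\obs_j(q_1)\cdots\obs_j(q_i))$ for all $i$ and $j$. The remaining
choices are attributed to Adam. A profile is \emph{winning} if the team wins
every consistent play. This is the synchronous model of~\cite{bmb18} with
weights added. For $k=1$ it is the model of~\cite{ddgrt10,perez17}.

\begin{problem}[$\FIC(k,d)$]
Given a hierarchical game with $k$ players and width at most $d$, and a credit
$c_0$, decide whether there is a winning profile.
\end{problem}

Numbers are written in binary. The value $d=\omega$ is allowed and means that
the width is unrestricted.

\paragraph*{Ordinals}
Put $\Omega_{1,d}=d$ and $\Omega_{k+1,d}=\omega^{\Omega_{k,d}}$. An ordinal is
identified with the set of smaller ones. The \emph{norm} of
$\alpha=\omega^{\alpha_1}c_1+\dots+\omega^{\alpha_m}c_m<\varepsilon_0$, where
$\alpha_1>\dots>\alpha_m$ and $0<c_i<\omega$, is
$N(\alpha)=\max_i\max\{c_i,N(\alpha_i)\}$, with $N(0)=0$. We write $\exp_j$ for
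the $j$-th iterate of $x\mapsto2^x$. A sequence $x_0,x_1,\dots$ in a quasi-order
is \emph{bad} if there are no $i<j$ with $x_i\le x_j$.

\section{Upper bound}
As in~\cite{ddgrt10,perez17}, we unfold the beliefs of the team into a safety
game and stop a branch when a belief dominates an earlier one. We then turn each
branch into a descending sequence of ordinals below $\omega^{\Omega_{k,d}}$, and
finally bound the length of that sequence. In this section we fix a game $G$
with $k\ge2$ players and width at most $d<\omega$, and a credit $c_0$.

\subsection{Reduction to a safety game}
Representing nested knowledge by finite structures, compared by homomorphisms,
is an established technique for qualitative objectives~\cite{bkp11}. We add
energies to it.

\paragraph*{Belief trees}
A \emph{belief tree} is a finite rooted tree whose leaves are all at depth $k$
and carry labels from $Q\times\mathbb Z$. The states at sibling leaves must lie
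in the same class of $\Obs_1$. Leaves have height $0$, and $\ell_j$ denotes the
ancestor at height $j$ of a leaf $\ell$. The tree is \emph{negative} if some
label has a negative number. The \emph{initial tree} $x_0$ has a single leaf,
labelled $(q_0,c_0)$. We write $x\preceq y$ if there is a map from the nodes of
$y$ to those of $x$ which preserves heights and parents, and sends each leaf
labelled $(q,b)$ to a leaf labelled $(q,a)$ with $a\le b$.

A \emph{decision} $\tau$ on $x$ assigns an action from $\Sigma_j$ to each node
of height $j\ge1$. Put $\tau(\ell)=(\tau(\ell_1),\dots,\tau(\ell_k))$. For
$o\in\Obs_k$, the \emph{successor} $x^{\tau,o}$ has a leaf $(\ell,q')$ for each
leaf $\ell$ of $x$, labelled $(q,a)$ say, and each $q'\in o$ with
$(q,\tau(\ell),q')\in\Delta$. This leaf is labelled
$(q',a+w(q,\tau(\ell),q'))$, and its ancestor at height $j$ is
$(\ell_j,\obs_j(q'))$. The result is a tree because $\Obs_j$ refines
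$\Obs_{j+1}$. We only consider those $o$ for which it has a leaf.

Let $G(x)$ be the following variant of $G$. Adam picks a leaf $\ell$ of $x$, each
player $j$ is told $\ell_j$, and the play starts with the state and energy
written at $\ell$. Let $T(x)\in\N\cup\{\infty\}$ be the supremum of those $t$
for which some profile in $G(x)$ keeps the energy non-negative at all times
smaller than $t$.

\begin{lemma}\label{lem:time}
\begin{enumerate}[label=(\alph*),nosep]
\item If $x\preceq y$ then $T(x)\le T(y)$.
\item If $x$ is negative then $T(x)=0$. Otherwise
$T(x)=1+\max_\tau\min_oT(x^{\tau,o})$.
\item There is a winning profile in $G$ if and only if $T(x_0)=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $f$ witness $x\preceq y$. In $G(y)$, player $j$ behaves as she would in
$G(x)$ when told $f(\ell_j)=f(\ell)_j$. Every resulting play is a play of $G(x)$
from $f(\ell)$, with at least as much energy.

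(b) After the first round player $j$ knows exactly $(\ell_j,\obs_j(q'))$, and
this determines $o=\obs_k(q')$. A profile in $G(x)$ is therefore the same thing
as a decision $\tau$ together with a profile in each $G(x^{\tau,o})$. There are
finitely many $\tau$ and $o$, so the formula follows.

(c) The profiles have finitely many restrictions to any finite horizon, so
K\"onig's Lemma applies.
\end{proof}

\paragraph*{The safety game}
The positions of the full-observation game $H$ are sequences $x_0\dots x_i$ of
belief trees. A position is terminal if $x_i$ is negative or if
$x_j\preceq x_i$ for some $j<i$. In any other position Eve picks a decision
$\tau$, Adam picks $o$, and $x_i^{\tau,o}$ is appended. We keep only the
positions reachable from $x_0$. Eve must avoid negative trees.

\begin{lemma}\label{lem:safety}
There is a winning profile in $G$ if and only if Eve wins $H$.
\end{lemma}
\begin{proof}
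We use Lemma~\ref{lem:time}. If $T(x_0)=\infty$, Eve can maintain
$T(x_i)=\infty$. If $T(x_0)$ is finite, Adam can make $T$ drop in every round.
Then no tree dominates an earlier one, so a negative tree is reached.
\end{proof}

\subsection{Ranking the positions of the safety game}
\paragraph*{Nested sets}
Extend $\N$ by $k+1$ infinite values, ordered as
\[
0<1<2<\dots<\infty_{k+1}<\infty_k<\dots<\infty_1 .
\]
For $1\le m\le k+1$ let
$S_1^m=\Obs_1\times(\N\cup\{\infty_1,\dots,\infty_m\})^d$, and let $S_{j+1}^m$
consist of the finite subsets of $S_j^m$. Elements of $S^m_1$ are called
\emph{vectors}. Vectors with the same observation are compared componentwise,
and others are incomparable. We lift this order to nested sets in two ways:
\[
A\preceq B\iff\forall b\in B\ \exists a\in A:\ a\preceq b,
\qquad
A\sqsubseteq B\iff\forall a\in A\ \exists b\in B:\ a\sqsubseteq b .
\]
Thus $A\sqsubseteq B$ means $\down A\subseteq\down B$, where $\down$ is downward
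closure for $\sqsubseteq$. Let $\|A\|$ be the largest natural number occurring
in $A$, or $0$ if there is none.

A non-negative belief tree gives an element of $S_k^1$. A node of height $1$
whose leaves have their states in $o\in\Obs_1$ becomes $(o,v)$, where $v_e$ is the
least energy paired with the $e$-th state of $o$ at these leaves, or $\infty_1$
if there is none. A higher node becomes the set of its children. The two
meanings of $\preceq$ agree under this translation.

We first trade $\preceq$ for $\sqsubseteq$ by taking complements. For a single
level of sets this is a known device (see~\cite{bal20}). To iterate it we spend
one new infinite value per level.

\begin{lemma}\label{lem:dual}
For $1\le j\le k+1$ there is a map $\varphi_j:S_j^1\to S_j^j$ such that
$\|\varphi_j(A)\|\le\|A\|$, and $A\preceq B$ if and only if
$\varphi_j(A)\sqsubseteq\varphi_j(B)$.
\end{lemma}
\begin{proof}
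Let $\varphi_1$ be the identity. For $A\in S_{j+1}^1$ put
\[
D(A)=\{z\in S_j^{j+1}:\varphi_j(a)\not\sqsubseteq z\text{ for all }a\in A\},
\qquad
\varphi_{j+1}(A)=\{z\in D(A):\|z\|\le\|A\|\}.
\]
The second set is finite. The first is the complement of the upward closure of
$\{\varphi_j(a):a\in A\}$. By induction, $D(A)\subseteq D(B)$ is therefore
equivalent to $A\preceq B$. It remains to show that every $z\in D(A)$ lies below
an element of $\varphi_{j+1}(A)$.

Obtain $z'$ from $z$ by replacing all natural numbers greater than $\|A\|$ with
$\infty_{j+1}$. Then $z\sqsubseteq z'$. For $a\in A$, each value occurring in
$\varphi_j(a)$ is either at most $\|A\|$ or greater than $\infty_{j+1}$. It
hence compares in the same way with a value of $z$ and with its replacement. By
induction on the nesting, $\varphi_j(a)\sqsubseteq z'$ holds if and only if
$\varphi_j(a)\sqsubseteq z$ does. So $z'\in\varphi_{j+1}(A)$.
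\end{proof}

\paragraph*{Ranks}
Write $S_j$ for $S_j^{k+1}$, ordered by $\sqsubseteq$. Let
$\mu(A)=|\Obs_1|\,(\|A\|+k+2)^d$. There are $\exp_{j-1}(\mu(A))$ elements
$z\in S_j$ with $\|z\|\le\|A\|$.

The next lemma fixes the topmost exponent. Its rank is deliberately not strictly
monotone: a strict one would cost a further factor $\omega$, and the final bound
would have $d+1$ in place of $d$.

\begin{lemma}\label{lem:base}
There is a monotone map $r_2:S_2\to\omega^d$ such that, for all $B\in S_2$, we
have $N(r_2(B))\le\mu(B)$ and there are at most $2^{\mu(B)}$ sets $\down A$ with
$A\sqsubseteq B$ and $r_2(A)=r_2(B)$.
\end{lemma}
\begin{proof}
We adapt the count of standard pairs of a monomial ideal~\cite{stv95}. The
\emph{dimension} of a vector is the number of its components equal to the least
infinite value $\infty_{k+1}$. Call $u\in\down A$ \emph{rigid} in $A$ if changing
any one of its natural components into $\infty_{k+1}$ takes it out of $\down A$.
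A natural component greater than $\|A\|$ can always be changed without leaving
$\down A$. So rigid vectors satisfy $\|u\|\le\|A\|$, and there are at most
$\mu(A)$ of them. Let $n_p(A)$ count those of dimension $p$, and put
\[
r_2(A)=\omega^{d-1}n_d(A)+\dots+\omega\,n_2(A)+n_1(A).
\]
The norm bound holds because $d\le\mu(A)$.

Clearly $r_2(A)$ depends only on $\down A$. Suppose $\down A\subsetneq\down B$,
and let $p$ be the largest dimension in $\down B\setminus\down A$. The two sets
agree in dimensions above $p$. Hence a vector of $\down A$ of dimension at least
$p$ is rigid in $A$ if and only if it is rigid in $B$. Moreover, every
$u\in\down B\setminus\down A$ of dimension $p$ is rigid in $B$. Otherwise a
vector of dimension $p+1$ above $u$ would lie in $\down B$, hence in $\down A$,
and so would $u$. Thus $n_p(A)<n_p(B)$, and $n_{p'}(A)=n_{p'}(B)$ for $p'>p$.

If $p\ge1$ we get $r_2(A)<r_2(B)$. If $p=0$ the ranks are equal, and $\down A$ is
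obtained from $\down B$ by removing vectors that are rigid in $B$. This gives
the bound $2^{\mu(B)}$.
\end{proof}

A monotone map $r$ is \emph{strict} if $r(A)<r(B)$ whenever $A\sqsubseteq B$ and
$B\not\sqsubseteq A$.

\begin{lemma}\label{lem:lift}
For $3\le j\le k+1$ there is a strict monotone map $r_j:S_j\to\Omega_{j,d}$ with
$N(r_j(A))\le\exp_{j-1}(\mu(A))$.
\end{lemma}
\begin{proof}
We construct $r_{j+1}$ from $r_j$, for $j\ge2$, identifying equivalent elements
of $S_j$. For $A\in S_{j+1}$, call $u\in\down A$ \emph{exposed} in $A$ if no
element of $\down A$ above $u$ has a greater rank $r_j$. Such a $u$ lies below
some $a\in A$ of the same rank. Each $a$ accounts for at most $2^{\mu(A)}$
exposed elements if $j=2$, by Lemma~\ref{lem:base}, and for at most one if
$j>2$, by strictness. As $|A|\le\exp_{j-1}(\mu(A))$, in both cases there are at
most $\exp_j(\mu(A))$ exposed elements. Let $r_{j+1}(A)$ be the sum of
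$\omega^{r_j(u)}$ over them, in non-increasing order. This ordinal is below
$\Omega_{j+1,d}$, obeys the norm bound, and depends only on $\down A$.

Suppose $\down A\subsetneq\down B$. Every element of the difference lies below a
member of $B$ that is also in the difference. So $r_j$ attains a maximum
$\gamma$ on the difference, and the two sets agree in ranks above $\gamma$. An
element of $\down A$ of rank at least $\gamma$ is then exposed in $A$ if and only
if it is exposed in $B$. An element of the difference of rank $\gamma$ is exposed
in $B$, since it would otherwise lie below an element of $\down A$. Hence
$r_{j+1}(A)$ and $r_{j+1}(B)$ have the same coefficients above $\omega^\gamma$,
and the latter has the greater coefficient at $\omega^\gamma$.
\end{proof}

Put $s=|Q|\,(c_0+w_{\max}+k+2)^d$.

\begin{proposition}\label{pro:rank}
For every non-terminal position $x_0\dots x_{l-1}$ of $H$ there are ordinals
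$\Omega_{k+1,d}>\alpha_0>\dots>\alpha_{l-1}$ with
$N(\alpha_i)\le\exp_{k+i}(s)$. Moreover, $H$ is finite.
\end{proposition}
\begin{proof}
The position is a bad sequence of non-negative trees. The sets
$A_i=\{x_0,\dots,x_i\}\in S_{k+1}^1$ therefore satisfy $A_{i+1}\preceq A_i$ and
$A_i\not\preceq A_{i+1}$. By Lemmas~\ref{lem:dual} and~\ref{lem:lift}, the
ordinals $\alpha_i=r_{k+1}(\varphi_{k+1}(A_i))$ decrease strictly. An infinite
branch of $H$ would give an infinite descent, and $H$ is finitely branching, so
$H$ is finite.

From $\|A_i\|\le c_0+iw_{\max}$ we get
$\mu(A_i)\le s(i+1)^d\le s2^{di}\le\exp_i(s)$. The last step uses $s\ge4^d$ and
$2^y\ge y^2\ge2^dy$ for $y\ge4^d$. The norm bound follows.
\end{proof}

It follows that a team which wins can do so with finite memory. Fix a winning
strategy of Eve in $H$. Player $j$ stores the position of $H$ and a node of
height $j$ in its last tree, and plays what Eve's decision prescribes for that
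node. She updates both from her observation. When $x_{i'}\preceq x_i$ with
$i'<i$, all players return to $x_0\dots x_{i'}$ and move their nodes along a
fixed witnessing map. The stored nodes always lie above a common leaf, which
carries the current state and a non-negative lower bound on the current energy.

\subsection{A fast-growing bound on the size of the safety game}
\paragraph*{The fast-growing functions}
We follow~\cite{schmitz16}. Limit ordinals, written in Cantor normal form, have
the fundamental sequences
\[
(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1),\qquad
(\gamma+\omega^{\lambda})[x]=\gamma+\omega^{\lambda[x]},\qquad
\varepsilon_0[x]=\Omega_{x+1,\omega},
\]
where $\lambda$ denotes a limit. Let $F_0(x)=x+1$,
$F_{\beta+1}(x)=F_\beta^{x+1}(x)$ and $F_\lambda(x)=F_{\lambda[x]}(x)$. These
functions are increasing, and $F_2(x)=2^{x+1}(x+1)-1$.

\paragraph*{The complexity classes}
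The class $\F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$
for some $p\in\mathfrak F_{<\alpha}$, the union of the levels below $\alpha$ of
the extended Grzegorczyk hierarchy. Hardness refers to many-one reductions in
$\mathfrak F_{<\alpha}$. We only need that for $\alpha\ge\omega$ this set
contains all primitive-recursive functions and is closed under composition.

\begin{lemma}[From {\cite[Theorem~3.3]{schmitz14}}, for the successor function]
\label{lem:length}
Let $\beta<\varepsilon_0$ and $t\ge\max\{1,N(\beta)\}$. The longest sequence
$\omega^\beta>\gamma_0>\gamma_1>\cdots$ with $N(\gamma_i)\le t+i$ for all $i$ has
exactly $F_\beta(t)-t$ terms $\gamma_i$.
\end{lemma}

\begin{lemma}\label{lem:depth}
Let $\Omega_{k,d}\le\beta<\varepsilon_0$ and
$t\ge\max\{N(\beta),\exp_k(s)+2\}$. If $H$ has a non-terminal position of length
$l$, then $\exp_l(t)\le F_\beta(t)$.
\end{lemma}
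\begin{proof}
We slow down the sequence of Proposition~\ref{pro:rank}. Put $t_i=F_2^i(t)$. As
$F_2(y+2)\ge2^y+2$, we have $N(\alpha_i)+2\le t_i$. For each $i<l$,
Lemma~\ref{lem:length} provides $t_{i+1}-t_i$ ordinals
$\omega^2>\gamma_{i,0}>\gamma_{i,1}>\cdots$ with $N(\gamma_{i,j})\le t_i+j$.
List the ordinals $\omega^2\cdot\alpha_i+\gamma_{i,j}$ in the lexicographic order
of $(i,j)$. They decrease strictly. They are below
$\omega^{2+\Omega_{k,d}}=\omega^{\Omega_{k,d}}\le\omega^\beta$, since
$\Omega_{k,d}$ is infinite. The term for $(i,j)$ has index $t_i-t+j$ and norm at
most $t_i+j$. Lemma~\ref{lem:length} now gives $t_l\le F_\beta(t)$, and
$\exp_l(t)\le t_l$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $k\ge2$ and $1\le d\le\omega$, the problem $\FIC(k,d)$ is in
$\F_{\Omega_{k,d}}$. If the number of players is part of the input, the problem
is in $\F_{\varepsilon_0}$.
\end{theorem}
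\begin{proof}
Let $n$ be the length of the input and $l$ the greatest length of a non-terminal
position. If the width is unrestricted, we apply the results above with $|Q|$ as
the bound on the width. Each tree in $H$ has at most $|Q|^l$ leaves and
$|\Sigma|^{|Q|^l}$ decisions. Hence $H$ can be built and solved in time
$\exp_c(l+n)$, for an absolute constant $c$. By Lemma~\ref{lem:safety} this
decides the problem.

Choose a primitive-recursive $p$ such that $t=p(n)$ is always at least
$\exp_c(n)+\exp_k(s)+2$. The running time is at most
$\exp_c(\exp_l(n))\le\exp_l(t)$. Apply Lemma~\ref{lem:depth} with
$\beta=\Omega_{k,d}$, whose norm is $d$ for finite $d$ and $1$ for $d=\omega$.
For the last claim take $\beta=\varepsilon_0[t]$, so that
$F_\beta(t)=F_{\varepsilon_0}(t)$.
\end{proof}

\section{Lower bound}
We reduce from a bounded halting problem. We first describe two gadgets which
simulate the machine and pay the team for a preliminary phase in proportion to
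its length. We then write a very long descending sequence of ordinals as a word.
A third gadget makes sure that the preliminary phase spells a descending
sequence, and hence ends.

\paragraph*{The halting problem}
A \emph{Minsky machine} $M$ has finitely many counters and control states, among
them $q_I$ and $q_F$. An instruction changes the control state and either
increments a counter, decrements a counter that is positive, or tests that a
counter is zero. The machine \emph{halts} if a run from $q_I$ with all counters
zero reaches $q_F$. The size $|M|$ bounds the numbers of states and counters.
For $\omega\le\alpha\le\varepsilon_0$, it is $\F_\alpha$-hard to decide whether a
deterministic $M$ halts, under the promise that the sum of its counters never
exceeds $F_\alpha(|M|)$~\cite[Section~2.3.2]{schmitz16}.

Fix $k\ge2$, a finite $d\ge1$, and such a machine $M$ for
$\alpha=\Omega_{k,d}$. Put
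\[
n=\max\{|M|,d\},\qquad Y=F_{\Omega_{k,d}}(n),\qquad K=\bigl(16k^2(n+3)\bigr)^k .
\]
A shortest halting run repeats no configuration. Its length is therefore at most
$n(Y+1)^n\le2^{Y(Y+1)}$.

We build a game $G_M$ with initial credit $0$. In the first round, whatever the
actions, Adam moves to one of the three gadgets. There are two shared sinks:
$\top$ loops with weight $0$ and $\bot$ loops with weight $-1$. Unspecified
weights are $0$, and where no transition is specified the game moves to $\top$.
Player $k$ will be blind, and each of her actions includes a letter. From the
second round on, her strategy thus spells an infinite word $W$ which does not
depend on Adam.

\subsection{Minsky machine simulation}
The letters are the instructions of $M$, a separator $\#$, and the elements of an
alphabet $\Gamma$ containing a blank $\square$ and a bracket $\langle_k$.
Section~\ref{sec:terms} defines a regular language
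$\mathcal T\subseteq(\Gamma\setminus\{\square\})^*$, each word of which begins
with $\langle_k$ and has no other occurrence of it. A \emph{block} is a word of
$\mathcal T\square^*$. Let $R$ be the set of instruction sequences which form a
path from $q_I$ to $q_F$, regardless of the counters.

The \emph{format gadget} is a deterministic automaton which moves to $\bot$
exactly when the word read so far ceases to be a prefix of a word in
\[
\square^K\,(\mathcal T\square^*)^*\,(\#R)^\omega .
\]
The \emph{simulation gadget} is a variant of the constructions
in~\cite{ddgrt10,perez17}. It has an initial state $g$, a state $g'$, and states
$c^+,c^-$ for each counter $c$.
\begin{itemize}[nosep]
\item The state $g$ loops with weight $1$ on $\Gamma$ and with weight $0$ on
other letters. On $\langle_k$ or $\#$ Adam may instead move to $g'$. On $\#$ he
may also move to any $c^+$ or $c^-$.
\item The state $g'$ moves to $\top$ on $\langle_k$ and $\#$, and loops with
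weight $-1$ on other letters.
\item The state $c^+$ loops on each instruction, weighted by its effect on $c$.
On a decrement of $c$, Adam may instead return to $g$ with weight $-1$.
\item The state $c^-$ loops on each instruction, weighted by the opposite of its
effect on $c$. On a zero test of $c$, Adam may instead return to $g$ with weight
$0$.
\end{itemize}
Both gadgets read only $W$. Call $W$ \emph{admissible} if the team wins all plays
on $W$ that enter one of them.

\begin{proposition}\label{pro:minsky}
\begin{enumerate}[label=(\alph*),nosep]
\item If $W$ is admissible, then $M$ halts or $W$ is $\square^K$ followed by
infinitely many blocks.
\item Let $\rho$ be the instruction sequence of a halting run, and let
$B_0,\dots,B_m$ be blocks with $|B_i|=2^iK$. If $|\rho|\le2^m$, then
$\square^KB_0\cdots B_m(\#\rho)^\omega$ is admissible.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Because of $g'$, every occurrence of a letter from $\{\langle_k,\#\}$ is
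followed by another. By the format gadget, $W$ then either has the second form or
ends with $\#\rho_1\#\rho_2\cdots$, where all $\rho_i\in R$. In the latter case
suppose that $M$ does not halt. Each $\rho_i$, started with zero counters, has a
first instruction that cannot be executed. It decrements a counter $c$ that is
zero, or tests a counter $c$ that is positive. Adam moves to $c^+$ or $c^-$,
respectively, on the preceding $\#$, and returns to $g$ on that instruction. The
energy drops by at least one for each $i$, a contradiction.

(b) The format is respected. Before $B_i$ the energy at $g$ is $2^iK$, which pays
for a stay in $g'$ during $B_i$. Before the first $\#$ it is
$2^{m+1}K\ge|\rho|$. From then on, a play that leaves $g$ loses at most $|\rho|$
until it returns or reaches $\top$. A return from $c^+$ changes the energy at $g$
by the value of $c$ after the decrement, and a return from $c^-$ does not change
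it. So the energy at $g$ never decreases.
\end{proof}

\subsection{Ordinals as words}\label{sec:terms}
Besides $\square$, the alphabet $\Gamma$ contains the digits $0,\dots,n+1$, the
letters $\iota_1,\dots,\iota_{d-1}$, and brackets $\langle_h$ and $\rangle_h$ for
$2\le h\le k$. A \emph{term of level $1$} is a word
\[
x_0\,\iota_1^{x_1}\cdots\iota_{d-1}^{x_{d-1}},
\qquad\text{with value}\quad
\omega^{d-1}x_0+\omega^{d-2}x_1+\dots+x_{d-1},
\]
where $x_0$ is a digit and $x_1,\dots,x_{d-1}\in\N$. We call the $x_e$ its
\emph{coordinates}. A \emph{term of level $h+1$} is a word
\[
U=\langle_{h+1}\,u_0\cdots u_{r-1}\,\rangle_{h+1},
\]
where $r\ge0$ and the $u_i$ are terms of level $h$. Its \emph{entries} are
$u_0,\dots,u_{r-1}$ and the closing bracket $u_r$. The entry $u_i$ has
\emph{index} $i$ and level $h$. A closing bracket has value $-1$, which is below
all ordinals. Writing $a_i=\val(u_i)$ for the values and
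$\bar a_j=\min_{i\le j}a_i$, we define
\[
\val(U)=\omega^{\bar a_0}+\dots+\omega^{\bar a_{r-1}} .
\]
Values of such terms compare as the sequences $(\bar a_0,\dots,\bar a_r)$ do
lexicographically. Taking minima spares us from checking that the entries are
sorted.

Let $\mathcal T$ be the set of terms of level $k$. Since brackets carry their
level, it is recognised by a deterministic automaton with $O(k+d)$ states. Put
$\theta_1=\omega^{d-1}(n+2)$ and $\theta_{h+1}=\omega^{\theta_h}$. By Cantor
normal form, each ordinal below $\theta_h$ is the value of a unique
\emph{canonical} term of level $h$, in which all lists of entries are
non-increasing.

\begin{lemma}\label{lem:long}
There are canonical terms $t_0,\dots,t_m\in\mathcal T$ with strictly decreasing
values such that $m\ge Y(Y+1)$ and $|t_i|\le2^iK$ for all $i$.
\end{lemma}
\begin{proof}
Let $\beta=\Omega_{k,d}[n]$. This is a tower of $k-2$ $\omega$'s with
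$\omega^{d-1}(n+1)$ on top, so $\omega^\beta\cdot2<\theta_k$. Starting from
$(\alpha_0,n_0)=(\omega^\beta\cdot2,n)$, run the usual Hardy computation
\[
(\alpha+1,x)\to(\alpha,x+1),\qquad(\lambda,x)\to(\lambda[x],x)
\]
until it reaches $(\alpha_m,n_m)$ with $\alpha_m=0$. Let $t_i$ be the canonical
term for $\alpha_i$. By induction on $\eta$, these rules lead from
$(\gamma+\omega^\eta,x)$, in Cantor normal form, to $(\gamma,F_\eta(x))$. Hence
$n_m=F_\beta(F_\beta(n))=F_\beta(Y)$. Another induction gives
$F_\eta(Y)\ge F_2(Y)$ for all $\eta\ge2$, because $\lambda[Y]\ge2$ for every limit
$\lambda$. Since $n_i\le n+i$ and $n\le Y$, we obtain $m\ge F_2(Y)-Y\ge Y(Y+1)$.

Write Cantor normal forms without coefficients. Let $b(\alpha)$ be the largest
number of summands in that of $\alpha$ or, hereditarily, of one of its exponents.
Then $b(\alpha_0)\le n+1$, and the definition of fundamental sequences gives
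$b(\lambda[x])\le b(\lambda)+x$. Therefore
$b(\alpha_i)+2\le n+3+i(n+i)\le(n+3)(i+1)^2$. By induction on $h$, a canonical
term of level $h$ with value $\alpha$ has length at most $(b(\alpha)+2)^h$.
Finally $i+1\le4k\,2^{i/(2k)}$, so $|t_i|\le(n+3)^k(i+1)^{2k}\le2^iK$.
\end{proof}

The following counting criterion reduces the comparison of two terms to
comparisons of single entries.

\begin{lemma}\label{lem:count}
Let $U,V$ be terms of level $h+1$ whose entries have values $a_0,\dots,a_r$ and
$b_0,\dots,b_{r'}$. Let $p\le r'$ and ${\rhd}\in\{>,\ge\}$, where $\rhd$ is $>$ if
$p<r'$. Say that $j<p$ \emph{conflicts} with $i$ if $a_i\ge b_j$ fails, and that
$p$ conflicts with $i$ if $a_i\rhd b_p$ fails. If, for every $i\le r$, at most $i$
indices conflict with $i$, then $\val(U)\rhd\val(V)$.
\end{lemma}
\begin{proof}
We have $r\ge p$, as otherwise all of $0,\dots,r$ would conflict with $r$. For
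each $i\le p$ some $j\le i$ does not conflict with $i$, so
$a_i\ge b_j\ge\bar b_i$. Since $\bar b$ is non-increasing,
$\bar a_j\ge\bar b_j$ for all $j\le p$. If one of these inequalities is strict,
then $\val(U)>\val(V)$.

Suppose that all are equalities. If $\rhd$ is $\ge$, then $p=r'$ and the two
values are equal. If $\rhd$ is $>$, let $i\le p$ be least with $a_i=\bar a_p$.
For $j<i$ we have $b_j\ge\bar b_j=\bar a_j>a_i$. Also $b_p\ge\bar b_p=a_i$. So the
$i+1$ indices $0,\dots,i-1$ and $p$ conflict with $i$, a contradiction.
\end{proof}

\subsection{The comparison gadget}
The third gadget compares the terms $U_k$ and $V_k$ of two consecutive blocks.
Adam selects a branch of $U_k$ and secretly stores one number about it in the
energy. The team then has to defend the comparison along a branch of $V_k$. Two
kinds of ignorance keep it honest. Player $h+1$ chooses the index $p$ of
Lemma~\ref{lem:count} without knowing $i$. Player $h$ knows $i$ and declares the
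conflicts, but does not know whether Adam is counting her declarations or will
examine one of the other entries.

\paragraph*{Actions and states}
In every round, each player $h<k$ plays an \emph{excuse} bit and each player
$h>1$ plays a \emph{mark} bit. In addition, player $1$ announces a number
$f\in\{0,\dots,d\}$, and player $k$ plays her letter. The bits and the number are
ignored except where stated.

A state of the gadget is a pair of a \emph{control} and a \emph{secret}. The
secret is one of $\si_1,\dots,\si_{k-1}$ or $\sco_1,\dots,\sco_{d-1}$. Adam
chooses it in the first round and it never changes. It affects the weights, but
not the evolution of the control. On $\#$ the gadget always moves to $\top$.
Every decision about an entry is taken on its first letter, which reveals the
level of the entry and whether it is a closing bracket.

\paragraph*{Selection}
The gadget waits until Adam activates it on a letter $\langle_k$. Let $U_k$ be
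the term starting there. For $h=k-1,\dots,1$, as long as $U_{h+1}$ is a term,
Adam selects an entry $U_h$ of $U_{h+1}$ while it is being read. He must select
the closing bracket if he has selected no earlier entry, and the selection then
ends. Energy is gained as follows.
\begin{itemize}[nosep]
\item Under the secret $\si_h$, each entry of $U_{h+1}$ before $U_h$ yields $1$.
\item Under the secret $\sco_e$, each letter $\iota_e$ of $U_1$ yields $1$.
\end{itemize}
The control records the digit of $U_1$, or else the level at which a closing
bracket was selected. It then waits for the next $\langle_k$.

\paragraph*{Response}
On that letter the gadget \emph{enters} the next term $V_k$ in \emph{mode} $>$.
Whenever it enters some $V_h$ in a mode ${\bowtie}\in\{>,\ge\}$, the team is
claiming $\val(U_h)\bowtie\val(V_h)$. The claim is handled by one of three rules,
which takes effect with the entering transition.
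\begin{enumerate}[label=(R\arabic*)]
\item \emph{$U_h$ or $V_h$ is a closing bracket.} The control can evaluate the
claim. It moves to $\top$ if the claim is true and to $\bot$ otherwise.

\item \emph{$U_1$ and $V_1$ are terms}, with coordinates $x_e$ and $y_e$. The
number $f$ played on the digit of $V_1$ asserts that $x_e\ge y_e$ for all $e<f$,
and that $x_f>y_f$ if $f<d$. The gadget moves to $\bot$ if the assertion about
the digits $x_0,y_0$ is false, or if $f=d$ and the mode is $>$. Otherwise it
reads $V_1$ and then moves to $\top$. Under a secret $\sco_e$ with $e\le f$, each
letter $\iota_e$ of $V_1$ costs $1$, and if $e=f$ the digit also costs $1$.

\item \emph{$U_{h+1}$ and $V_{h+1}$ are terms}, with $h\ge1$. The gadget scans
the entries of $V_{h+1}$. The mode of an entry is $>$ if player $h+1$ marks it.
An unmarked closing bracket inherits the mode of $V_{h+1}$, and other unmarked
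entries have mode $\ge$. If player $h$ excuses the entry, it is passed over, and
this costs $1$ under the secret $\si_h$. If she does not, Adam either passes over
it for free or enters it, as $V_h$, in its mode. On passing over a marked entry
or the closing bracket, the gadget moves to $\top$.
\end{enumerate}
Besides the record of the selection, the control needs only the phase, the
current level, the mode, $f$, and the signal defined next.

\paragraph*{Observations}
The control reached by the transition that selects $U_h$, for $1\le h<k$, carries
the \emph{signal} $h$ for that one round. All other states of $G_M$ carry the
signal $0$. A player $j\ge2$ observes the signal if it is at least $j$, and
observes $0$ otherwise. In particular, player $k$ is blind. The observations of
player $1$ are the sets
\[
\{z\}\times\{\si_1,\sco_1,\dots,\sco_{d-1}\},\qquad z\text{ a control},
\]
and singletons for all remaining states. So $G_M$ is hierarchical and has width
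$d$. The width does not grow with $k$ because the secrets $\si_2,\dots,\si_{k-1}$
are revealed to player $1$. The next proof shows that this is harmless.

\begin{lemma}\label{lem:sound}
If a winning profile spells $W$, then the terms of consecutive blocks of $W$ have
strictly decreasing values.
\end{lemma}
\begin{proof}
Let $U_k,V_k$ be two such terms. By a \emph{run} we mean the sequence of controls
along a play prefix that is consistent with the profile, has the secret $\si_1$,
and activates the gadget at $U_k$. No player distinguishes $\si_1$ from $\sco_e$,
so every run also occurs under each secret $\sco_e$. Only player $1$
distinguishes $\si_1$ from $\si_h$, so a run which has not consulted her actions
also occurs under each secret $\si_h$. Since the profile is winning, none of
these prefixes reaches $\bot$ or a negative energy.

We show by induction on $h$ that $\val(U_h)\bowtie\val(V_h)$ whenever a run enters
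$V_h$ in mode $\bowtie$. The case $h=k$ is the lemma. Under (R1) the statement is
immediate.

Under (R2), the assertion is true for $e=0$. For $1\le e\le\min\{f,d-1\}$, take
the same run under the secret $\sco_e$, where player $1$ announces the same $f$.
The energy after $V_1$ is $x_e-y_e$ if $e<f$, and $x_e-y_e-1$ if $e=f$. So the
whole assertion is true. It implies $\val(U_1)\ge\val(V_1)$, strictly if $f<d$,
and $f<d$ holds in mode $>$.

For (R3), fix a run entering $V_{h+1}$ in mode $\bowtie$. For each index $i$ of an
entry of $U_{h+1}$ we define a run $\pi_i$. It selects the same
$U_k,\dots,U_{h+1}$, takes the entry of index $i$ as $U_h$, and completes the
selection arbitrarily. It then enters the same $V_k,\dots,V_{h+1}$, and passes
over entries of $V_{h+1}$ until it reaches $\top$. This is possible, with the
same modes as before. Indeed, up to the entry into $V_{h+1}$ only players
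$h+1,\dots,k$ are consulted, and they observe no difference.

For the same reason, the marks on the entries of $V_{h+1}$ do not depend on $i$.
Let $p$ be the index of the first entry that is marked or is the closing bracket,
and let $\rhd$ be its mode. The run $\pi_i$ occurs under the secret $\si_h$: this
is trivial for $h=1$, and for $h>1$ the run never consults player $1$. Under that
secret the energy is $i$ when $V_{h+1}$ is entered. So at most $i$ of the entries
$0,\dots,p$ are excused in $\pi_i$. At each of the others Adam can deviate from
$\pi_i$ by entering it. By the induction hypothesis, its index does not conflict
with $i$. Lemma~\ref{lem:count} gives $\val(U_{h+1})\rhd\val(V_{h+1})$. This
suffices, because $\rhd$ is either $>$ or $\bowtie$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $W=\square^KB_0\cdots B_m(\#\rho)^\omega$, where the blocks carry canonical
terms with strictly decreasing values. Some profile spells $W$ and wins all plays
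that enter the comparison gadget.
\end{lemma}
\begin{proof}
The word $W$ is built into all strategies. Player $h<k$ sees when $U_h$ is
selected, so she knows $U_h$ and its index. Player $k$ takes $U_k$ to be the term
of the preceding block. Whenever the following prescriptions make sense, the
players follow them; otherwise they play arbitrarily.
\begin{itemize}[nosep]
\item Player $h<k$ excuses exactly those entries of level $h$ whose index is
smaller than that of $U_h$.
\item In each term of level $h>1$, player $h$ marks the first entry that differs
from the entry of $U_h$ with the same index, if there is one, and no other.
\item At each term of level $1$, player $1$ announces the first coordinate in
which it differs from $U_1$, or $d$ if there is none.
\end{itemize}
We check that every claim made on entering is true and that the energy stays
non-negative. The claim for $V_k$ holds by assumption. A true claim leads to
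$\top$ under (R1). Under (R2) it makes the assertion true, with $f<d$ in mode
$>$. So $\bot$ is avoided, and the cost under $\sco_e$ is at most the gain $x_e$.

Under (R3), let $a_j$ and $b_j$ be the values of the entries of $U_{h+1}$ and
$V_{h+1}$, and let $i$ be the index of $U_h$. At most $i$ entries are excused,
which the gain under $\si_h$ covers. The scan stops no later than at the first
difference $p$, where $a_p>b_p$. If there is no difference, the mode of $V_{h+1}$
is $\ge$, and so is that of all its entries. An entry that Adam can enter has an
index $j\ge i$, and thus $a_i\ge a_j\ge b_j$. If its mode is $>$, then $j=p$ and
the second inequality is strict. So the new claim is true.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $k\ge2$ and $1\le d\le\omega$, the problem $\FIC(k,d)$ is
$\F_{\Omega_{k,d}}$-hard. If the number of players is part of the input, the
problem is $\F_{\varepsilon_0}$-hard, already in width $1$. Both statements hold
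even if the last player is blind, all weights are in $\{-1,0,1\}$, and $c_0=0$.
\end{theorem}
\begin{proof}
Let $d$ be finite. We claim that $G_M$ has a winning profile if and only if $M$
halts.

\emph{From a halting run to a profile.} Let $\rho$ be a shortest halting run.
Pad the terms $t_0,\dots,t_m$ of Lemma~\ref{lem:long} with blanks into blocks
$B_i$ of length $2^iK$. Since $|\rho|\le2^{Y(Y+1)}\le2^m$, the word
$\square^KB_0\cdots B_m(\#\rho)^\omega$ is admissible by
Proposition~\ref{pro:minsky}(b). The profile of Lemma~\ref{lem:complete}
therefore wins in all three gadgets.

\emph{From a profile to a halting run.} The word spelt by a winning profile is
admissible. By Lemma~\ref{lem:sound} and the well-foundedness of the ordinals, it
does not contain infinitely many blocks. So $M$ halts, by
Proposition~\ref{pro:minsky}(a).

The game $G_M$ satisfies the stated restrictions. It is computable in time
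polynomial in $n$ and $K$, which is polynomial in $|M|+d$ for fixed $k$ and
exponential in general. This proves the theorem for finite $d$. For $d=\omega$,
note that $F_{\Omega_{k,\omega}}(|M|)=F_{\Omega_{k,|M|+1}}(|M|)$, and use the
construction with width $|M|+1$. For an unbounded number of players, note that
$F_{\varepsilon_0}(|M|)=F_{\Omega_{|M|+2,1}}(|M|)$, and use it with $|M|+2$
players and width $1$.
\end{proof}

\end{document}
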